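# Minimax-Optimal Shortcut Removal Using Auxiliary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that exploits a shortcut can fail when the shortcut's association with the label changes. Makar et al. (2022) proposed to prevent this by combining importance weights with a maximum mean discrepancy (MMD) penalty built from auxiliary labels. Their guarantee requires noiseless labels and a constraint on the population MMD, and it removes one input direction from a Rademacher bound. We prove a stronger guarantee for the empirical penalty, allowing noisy labels. For well-specified linear models of norm at most $A$, the worst-case excess risk over all shifts is at most of order

$$\min_{k\ge0}\Big\{\frac{AB_k}{\sqrt N}+\frac{k\log^2N}{N}\Big\}+\frac1{\sqrt N}.$$

Here $N$ is the effective sample size, and $B_k$ is the size of the input after its $k$ leading directions are removed. All three terms are necessary, apart from the factor $\log^2N$. We also show that the penalty changes the rate of learning. It attains $n^{-1/2}$ on problems where the same norm constraint alone gives $n^{-1/4}$, and on problems where no tuning of $L_2$ regularization improves on $n^{-1/3}$.

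## 1 INTRODUCTION

Predictors often rely on features whose association with the label is an accident of data collection. A bird classifier, for example, may learn to recognize the background, and then fail when birds appear in unusual places (Sagawa et al., 2019). If the irrelevant factor is labeled during training, the auxiliary label can be used to discourage this behavior.

Makar et al. (2022) reweight the data to make the main and auxiliary labels independent, and penalize the MMD between the representations of the auxiliary groups. Their theory concerns linear predictors with norm at most $A$ and population MMD at most $\tau$. For unconfounded training data, their Propositions 2 and 5 bound the gap between target risk and training risk by a multiple of

$$\tau+\frac{AB_\parallel+\tau B_\perp/\|\Delta\|}{\sqrt n},\tag{1}$$

plus a confidence term. Here $\Delta$ is the difference between the group means of the input, $B_\perp$ bounds the input's component along $\Delta$, and $B_\parallel$ bounds the remaining component. They also give a version for weighted data.

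This result leaves several questions open. It assumes that the label is a deterministic function of the representation, which is impossible when the logistic model is correct. It constrains a population quantity that the learner must estimate. Finally, its comparison with $L_2$ regularization is a comparison of two upper bounds of the same order in $n$.

We address these questions under the same causal assumptions. Our contributions are as follows. **(1)** We show that worst-case excess risk is equivalent to unconfounded excess risk plus a single difference of mean predictions, with no restriction on label noise. **(2)** We bound the error of the empirical estimator for general function classes. In the linear case, the bound removes $\tau$, $B_\perp$ and $\Delta$ from (1) and discounts any number of input directions. **(3)** We prove minimax lower bounds, which match up to constants in the setting of (1). **(4)** We prove a polynomial separation between MMD regularization and $L_2$ regularization.

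## 2 PRELIMINARIES

**Setup.** We observe $n$ independent triples $(x_i,y_i,v_i)$ from a source distribution $P_s$. The main label $Y$ is binary. The auxiliary label $V$ takes finitely many values and is unavailable at test time. A predictor $f$ maps inputs to probabilities. Its risk is $R_P(f)=\mathbb E_P\,\ell(f(X),Y)$, where $\ell(p,y)=-y\log p-(1-y)\log(1-p)$.

Write $\pi_y=P_s(Y=y)$, $q_v=P_s(V=v)$ and $q=\min_vq_v$. The letters $c,C$ denote positive constants that depend only on $q$ and may change between occurrences. In particular, they do not depend on how strongly $Y$ and $V$ are correlated. We write $\sigma$ for the sigmoid and $[z]_M$ for $z$ clipped to $[-M,M]$. We assume that minimizers exist and that the usual measurability conditions for suprema hold.

**Assumptions.** We use the causal model of Makar et al. (2022). The source distribution factorizes as

$$P_s(Y,V)\,P(X^*\mid Y)\,P(X\mid X^*,V),$$

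where $X^*=e(X)$ for an unknown function $e$. Every pair $(y,v)$ has positive probability.

### 2.1 Risk Under Shift

The family $\mathcal P$ contains the distributions $P_t$ obtained by replacing $P_s(V=v\mid Y=y)$ with arbitrary conditional probabilities $t_{v|y}$. Let $\eta(x)=P(Y=1\mid X^*=e(x))$. The law of $(X^*,Y)$ is the same throughout $\mathcal P$, so $\eta$ has the same risk $R^*$ under every $P_t$. It is the optimal risk-invariant predictor. We measure performance by the *worst-case excess risk*

$$W(f)=\sup_{P_t\in\mathcal P}R_{P_t}(f)-R^*.$$

### 2.2 The Unconfounded Distribution

The choice $t_{v|y}=q_v$ gives the unconfounded distribution $P^\circ$. We write $\mathbb E^\circ$ for its expectation and $\mathbb E_v=\mathbb E^\circ[\,\cdot\mid V=v]$. Under $P^\circ$, the factorization makes $Y$ independent of $(X,V)$ given $X^*$. Hence

$$P^\circ(Y=1\mid X,V)=\eta(X),\qquad \mathbb E_v\eta=\pi_1,\qquad \eta(X)\text{ is independent of }V.\tag{2}$$

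Define the *unconfounded excess risk* and the *parity gap* by

$$\mathcal E(f)=R_{P^\circ}(f)-R^*,\qquad G(f)=\max_v\mathbb E_vf-\min_v\mathbb E_vf.$$

By (2), $\mathcal E(f)$ is the expected Kullback–Leibler divergence between Bernoulli laws with parameters $\eta(X)$ and $f(X)$. Pinsker's inequality gives

$$\mathcal E(f)\ge2\,\mathbb E^\circ(f-\eta)^2.\tag{3}$$

## 3 APPROACH

**Weighting.** Let $u(y,v)=\pi_yq_v/P_s(y,v)$ and $u_i=u(y_i,v_i)$. As in the original analysis, the weights are known. Put $U=\max u$, and call $N=n/U$ the *effective sample size*. We assume $N\ge3$. The weighted empirical risk is

$$\hat R(f)=\frac1n\sum_iu_i\,\ell(f(x_i),y_i).$$

**Regularization.** A hypothesis is a pair $(h,\phi)$, with prediction $f=h\circ\phi$. Let $\kappa$ be a kernel on the representation space with $\kappa(z,z)\le1$, reproducing kernel Hilbert space $\mathcal H$, and feature map $\Phi$. Following Gretton et al. (2012), set

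$$\mathrm{MMD}(f)=\max_{v,v'}\big\|\mathbb E_v\Phi(\phi(X))-\mathbb E_{v'}\Phi(\phi(X))\big\|_{\mathcal H}.$$

Let $\hat{\mathbb E}_v$ average over the examples with $v_i=v$, using weights proportional to $u_i$. An empty average is zero. Replacing $\mathbb E_v$ by $\hat{\mathbb E}_v$ defines $\widehat{\mathrm{MMD}}(f)$.

**Method.** For $\alpha>0$, we study

$$\hat f\in\arg\min_{f\in\mathcal F}\ \hat R(f)+\alpha\,\widehat{\mathrm{MMD}}^2(f).\tag{4}$$

For binary $V$, this is the objective of Makar et al. (2022), up to the scaling of $\alpha$. They assume that the predictor is one of the test functions defining the MMD. An approximate version suffices here.

**Assumption 1.** There is $H\ge1$ such that, for each $(h,\phi)\in\mathcal F$, some $h_0\in\mathcal H$ satisfies $\|h_0\|_{\mathcal H}\le H$ and $|h-h_0|\le N^{-1/2}$ on the range of $\phi$.

Let $\kappa_\gamma(z,z')=\exp(-(z-z')^2/(2\gamma^2))$ be the RBF kernel. When $h=\sigma$, the kernel

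$$\kappa(z,z')=\tfrac12\kappa_\gamma(z,z')+\tfrac12\sigma(z)\sigma(z')\tag{5}$$

satisfies Assumption 1 with $H=\sqrt2$ at every bandwidth. If also $|\phi|\le\log N$, the RBF kernel alone satisfies it with $\gamma=1/\log N$ and $H=C\log N$ (Appendix A).

## 4 THEORY

We first relate the target risk to quantities defined under $P^\circ$. We then bound those quantities for the estimator (4), and finally turn to lower bounds. The proofs are in the appendix.

### 4.1 Bounding the structural risk gap

**Proposition 1.** *Every predictor satisfies*

$$\max\{\mathcal E(f),G(f)\}\le W(f)\le\frac{\mathcal E(f)}q+G(f).$$

*In particular, if $\|h\|_{\mathcal H}\le1$ and $\mathrm{MMD}(f)\le\tau$, then for every $P_t\in\mathcal P$,*

$$R_{P_t}(f)-R_{P^\circ}(f)\le\tau+(q^{-1}-1)\,\mathcal E(f).$$

The excess risk $\mathcal E(f)$ is of second order in $f-\eta$. A shift introduces a first-order term, and the proof identifies its worst-case value as exactly $G(f)$. This is the term that the marginal MMD controls.

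With noisy labels, the contribution of $\mathcal E(f)$ cannot be dropped. Let $Y$ and $V$ be uniform bits, let $X^*$ equal $Y$ with probability $3/4$, and put $X=(X^*,V)$. Take $\phi=f$, with $f=\eta$ on $V=0$ and $f=1-\eta$ on $V=1$. Then $\mathrm{MMD}(f)=0$, but $W(f)=2\mathcal E(f)>0$.

### 4.2 Bounding the learning gap

**General classes.** We allow the logit to have one part controlled by dimension and another controlled by Rademacher complexity. The learner need not know this decomposition.

**Assumption 2.** For some $M\ge1$, every $f\in\mathcal F$ has the form $\sigma([a+b]_M)$ with $a\in\mathcal A$ and $b\in\mathcal B$. The class $\mathcal A$ has pseudo-dimension at most $k$, and $\mathbb E^\circ\sup_{b\in\mathcal B}b(X)^2\le\beta^2$.

For independent uniform signs $\epsilon_i$, and $\delta\in(0,1)$, define $L=\log(e/\delta)$ and

$$\mathfrak R_u(\mathcal B)=\mathbb E\sup_{b\in\mathcal B}\frac1n\sum_i\epsilon_iu_ib(x_i),\qquad r=\mathfrak R_u(\mathcal B)+\frac{M\big((k+1)\log(N+\beta)+L\big)}N.$$

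**Proposition 2.** *Under Assumptions 1 and 2, fix any $g\in\mathcal F$. With probability at least $1-\delta$, both $W(\hat f)$ and the generalization gap $\sup_{P_t}R_{P_t}(\hat f)-\hat R(\hat f)$ are at most*

$$C\Big(\mathcal E(g)+\alpha\,\mathrm{MMD}^2(g)+r+\frac{H^2}\alpha+\frac{\alpha L}N\Big).$$

The first two terms vanish when $g=\eta$ and its representation depends only on $X^*$. Taking $\mathcal B=\{0\}$ covers neural networks of finite pseudo-dimension. That dimension enters at rate $1/N$, up to logarithms, and does not multiply the $N^{-1/2}$ cost of the penalty.

**Linear models.** Let $X$ lie in a Euclidean or separable Hilbert space, with finite second moment. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E^\circ XX^\top$, and put $B_k^2=\sum_{j>k}\lambda_j$. We use the class

$$h=\sigma,\qquad\phi(x)=[w^\top x]_{\log N},\qquad\|w\|\le A.\tag{6}$$

For bounded inputs, clipping is inactive once $N$ is large. The following is our main result.

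**Proposition 3.** *Suppose $\eta(x)=\sigma(w_*^\top x)$ with $\|w_*\|\le A$, and Assumption 1 holds for the class (6). Take $\alpha=H\sqrt{N/L}$. With probability at least $1-\delta$, both $W(\hat f)$ and the generalization gap are at most*

$$C\left(\min_{k\ge0}\Big\{\frac{AB_k}{\sqrt N}+\frac{k\log^2N}N\Big\}+H\sqrt{\frac LN}+\frac{L\log N}N\right).$$

*With the kernel (5) and $\alpha=\sqrt N$,*

$$\mathbb EW(\hat f)\le C\left(\min_{k\ge0}\Big\{\frac{AB_k}{\sqrt N}+\frac{k\log^2N}N\Big\}+\frac1{\sqrt N}\right).\tag{7}$$

Removing the leading eigenvector leaves no more second moment than removing $\Delta$, so $B_1\le B_\parallel$. The choice $k=1$ therefore gives

$$\mathbb EW(\hat f)\le C\,\frac{1+AB_\parallel}{\sqrt N}.\tag{8}$$

This is the order that (1) gives with an exact population constraint, $\tau=0$. Here it holds for the empirical penalty, with noisy labels, and for arbitrarily large $B_\perp$.

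Larger values of $k$ improve on (8). In dimension $d$, the bound is $C(d\log^2N/N+N^{-1/2})$, whatever the norms. Moreover, $B_k\to0$, so every fixed distribution satisfying the assumptions has

$$\limsup_{n\to\infty}\sqrt N\,\mathbb EW(\hat f)\le C.$$

Thus the leading constant is free of $A$, the input scale and the dimension.

### 4.3 Lower bounds

**Optimality.** Let $Y$ and $V$ be uniform bits with $P_s(V\ne Y)=\rho\in(0,1/2]$. Then $N=2\rho n$, which is twice the expected number of examples that contradict the shortcut. Consider distributions with this label law, in any dimension, that satisfy the causal model and have $\eta=\sigma(w_*^\top x)$ with $\|w_*\|\le A$.

**Proposition 4.** *The following hold for every estimator $\tilde f$, linear or not.*

*(a) If $AB\ge1$, some such distribution with $\|X\|\le B$ has*

$$\mathbb EW(\tilde f)\ge c\min\{1,AB/\sqrt N\}.$$

*(b) If $A>0$, $B\ge0$ and $k\ge2$, some such distribution with $B_k\le B$ has*

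$$\mathbb EW(\tilde f)\ge c\min\Big\{1,\ \frac{AB}{\sqrt N}+\frac kN+\frac1{\sqrt N}\Big\}.$$

The constant predictor $1/2$ has $W\le\log2$. Hence (8) and part (a) show that, for $AB_\parallel\ge1$, the minimax risk in terms of $A$ and $B_\parallel$ is of order $\min\{1,AB_\parallel/\sqrt N\}$. Part (b) shows that every term in (7) is needed, apart from the factor $\log^2N$.

**Comparison with $L_2$ regularization.** Write $f_w(x)=\sigma(w^\top x)$. Call $w$ an *$L_2$ solution* if

$$\nabla_w\hat R(f_w)+\lambda w=0\quad\text{for some }\lambda\ge0.$$

This includes every ridge estimator and every empirical risk minimizer over a centered ball of positive radius. The penalty or radius may be chosen with knowledge of both the sample and the true distribution.

**Proposition 5.** *For all sufficiently large $n$, each statement below holds with probability at least $0.9$ for some distribution satisfying the causal model with $P_s=P^\circ$, uniform binary labels, $\|X\|\le2$, $\eta=f_{w_*}$ and $\|w_*\|\le2$.*

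*(a) Every empirical risk minimizer over $\|w\|\le2$ has $W(f_w)\ge cn^{-1/4}$.*

*(b) Every $L_2$ solution has $W(f_w)\ge cn^{-1/3}$.*

On both distributions, adding the MMD penalty to the estimator in (a) gives $\mathbb EW(\hat f)\le Cn^{-1/2}$, by (7). The worst-case sample size for accuracy $\varepsilon$ is therefore of order $\varepsilon^{-2}$ with the penalty, and at least of order $\varepsilon^{-3}$ with the best $L_2$ tuning. This separation occurs even though the training data are unconfounded.

The exponent in (a) is exact. The standard Rademacher bound gives $\mathbb E\,\mathcal E(f_w)\le Cn^{-1/2}$, and (2) and (3) give $G\le C\sqrt{\mathcal E}$. Proposition 1 then gives $\mathbb EW(f_w)\le Cn^{-1/4}$.

The construction contains a useful feature that is slightly contaminated by $V$, and a faint second feature that can cancel the contamination. Strong $L_2$ regularization suppresses the second feature. Weak regularization fits noise in the other coordinates.

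## 5 CONNECTIONS TO EXISTING WORK

**Shortcut learning.** The model, the objective and the separation into structural and learning gaps are due to Makar et al. (2022). Zheng and Makar (2022) extend that method to many candidate shortcuts. Veitch et al. (2021) relate independence constraints to counterfactual invariance, and Schrouff et al. (2024) give conditions under which balancing yields an invariant predictor. Sagawa et al. (2020) and Zhai et al. (2022) study failures of reweighting in overparameterized models. Proposition 5 gives a separation in rates that covers the whole regularization path.

**Fairness and invariance.** Makar and D'Amour (2022) note that marginal independence under $P^\circ$ does not imply independence given $Y$, yet find empirically that the weighted marginal penalty performs better than a conditional one. Proposition 1 shows that a marginal constraint is sufficient to transfer excess risk bounds. Yi et al. (2023) control the shift using class-conditional differences in loss, which they estimate at order $\sqrt{d/n}$. Liu et al. (2019) bound calibration gaps by the square root of the excess risk. The inequality $G\le C\sqrt{\mathcal E}$ is of that type.

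**Distributionally robust optimization.** Group DRO (Sagawa et al., 2019) minimizes the largest group risk directly. General guarantees for Lipschitz losses multiply $n^{-1/2}$ by a norm or dimension factor (Agarwal and Zhang, 2022; Soma et al., 2022). Under the causal model, (7) moves that factor into a lower-order term.

Agarwal and Zhang (2022) and Mo et al. (2024) also obtain fast rates for worst-case *regret*, where each target distribution has its own comparator. That is a different criterion from $W$. Agarwal and Zhang also identify an $n^{-1/2}$ barrier for DRO. Proposition 4 establishes such a barrier for all estimators within the causal model.

**Techniques.** We use the standard nonnegative extension of relative entropy (Csiszár, 1991), localization and peeling (Bartlett et al., 2005), and eigenvalue splitting (Mendelson, 2002). The minimax arguments use the methods of Assouad and Le Cam (Tsybakov, 2009).

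## 6 DISCUSSION

Weighting controls the second-order part of the target excess risk, and the MMD penalty controls the first-order part. Together they attain minimax rates that $L_2$ regularization alone cannot attain.

**Limitations.** We assume known weights and exact minimization of an objective that need not be convex. We have not optimized the dependence on $q$. A factor $\log^2N$ separates the bounds on the dimension term, and our bound for the unmodified RBF kernel has an extra logarithm in its last term in (7). The lower bounds use symmetric label laws. We do not claim that group DRO is unable to attain (7).

## A PROOFS FOR SECTION 3

For the kernel (5), $\sigma/\sqrt2$ is a coordinate of a feature map. Hence $\|\sigma\|_{\mathcal H}\le\sqrt2$.

For the RBF kernel, write $\widehat F(\omega)=\int F(z)e^{-i\omega z}dz$. The norm is (Wendland, 2005, Theorem 10.12)

$$\|F\|_{\mathcal H}^2=(2\pi)^{-3/2}\gamma^{-1}\int|\widehat F(\omega)|^2e^{\gamma^2\omega^2/2}\,d\omega.$$

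Put $M=\log N$, $\gamma=1/M$ and $F(z)=\sigma(z)-\sigma(z-2M)$. Then $0\le F\le1$, $\int F=2M$, and $|F-\sigma|\le1/N$ on $[-M,M]$.

The logistic density has Fourier transform $\pi\omega/\sinh(\pi\omega)$, so $|\widehat F(\omega)|\le2\pi/\sinh(\pi|\omega|)$. Let $h_0$ be the inverse transform of $\widehat F\,\mathbf 1_{[-M,M]}$. Then

$$\|F-h_0\|_\infty\le2\int_M^\infty\frac{d\omega}{\sinh(\pi\omega)}\le2N^{-3}.$$

Thus $|h_0-\sigma|\le N^{-1}+2N^{-3}\le N^{-1/2}$ on $[-M,M]$. Plancherel's identity gives $\|h_0\|_{\mathcal H}^2\le CM\int F^2\le CM^2$. ∎

## B PROOFS FOR SECTION 4.1

**Proof of Proposition 1.** Let $D(a,b)=a\log(a/b)-a+b\ge0$, with the usual conventions at zero. Put

$$D_{1v}=\mathbb E_vD(\eta,f),\qquad D_{0v}=\mathbb E_vD(1-\eta,1-f).$$

The law of $X$ given $(Y,V)$ is the same throughout $\mathcal P$. By (2),

$$R_{P_t}(f)-R^*=\sum_vt_{v|1}\,\mathbb E_v\Big[\eta\log\frac\eta f\Big]+\sum_vt_{v|0}\,\mathbb E_v\Big[(1-\eta)\log\frac{1-\eta}{1-f}\Big].$$

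The two expectations equal $D_{1v}+\pi_1-\mathbb E_vf$ and $D_{0v}-\pi_1+\mathbb E_vf$. We obtain the identity

$$R_{P_t}(f)-R^*=\sum_{y,v}t_{v|y}D_{yv}+\sum_v(t_{v|0}-t_{v|1})\,\mathbb E_vf.\tag{9}$$

Taking $t_{v|y}=q_v$ gives $\mathcal E(f)=\sum_{y,v}q_vD_{yv}$. The first sum in (9) therefore lies in $[0,\mathcal E(f)/q]$.

The second sum has maximum $G(f)$. It is attained by concentrating $t_{\cdot|0}$ on a maximizer of $\mathbb E_vf$ and $t_{\cdot|1}$ on a minimizer. Hence $G\le W\le\mathcal E/q+G$. Also $W\ge\mathcal E$, because $P^\circ\in\mathcal P$.

The last claim follows from $G(f)\le\|h\|_{\mathcal H}\,\mathrm{MMD}(f)$, which holds by the reproducing property. ∎

## C PROOFS FOR SECTION 4.2

Write $P$ for expectation under $P_s$, $P_n$ for the sample average, and $z_i=(x_i,y_i,v_i)$. For any function $F$,

$$P[uF]=\mathbb E^\circ F,\qquad P[u^2F^2]\le U\,\mathbb E^\circ F^2.\tag{10}$$

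Let $\mathfrak R(\mathcal G)=\mathbb E\sup_{\xi\in\mathcal G}n^{-1}\sum_i\epsilon_i\xi(z_i)$. We use four published facts.

- **Talagrand's inequality** (Bartlett et al., 2005, Theorem 2.1). If $|\xi|\le b_0$ and $P\xi^2\le\nu^2$ on $\mathcal G$, then with probability at least $1-2e^{-x}$,
$$\sup_{\xi\in\mathcal G}|(P_n-P)\xi|\le C\big(\mathfrak R(\mathcal G)+\nu\sqrt{x/n}+b_0x/n\big).$$
- **Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Applying a $K$-Lipschitz map to each coordinate of a set $S\subset\mathbb R^n$ multiplies $\mathbb E\sup_{s\in S}\sum_i\epsilon_is_i$ by at most $K$. The maps may differ between coordinates.
- **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). A convex $K$-Lipschitz function of independent signs exceeds its mean by $s$ with probability at most $\exp(-s^2/(8K^2))$.
- **Haussler's bound** (Haussler, 1995). A $[0,1]$-valued class of pseudo-dimension at most $k$ has an $L^1$ cover of radius $\varepsilon\le1$ and size at most $e(k+1)(2e/\varepsilon)^k$, under any probability measure.

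Write $\ell_f=\ell(f(X),Y)$, and let $s_f\in[-M,M]$ be the logit of $f$. The first lemma is a standard variance bound for logarithmic loss.

**Lemma 1.** *Every $f\in\mathcal F$ satisfies $\mathbb E^\circ(\ell_f-\ell_\eta)^2\le4M\mathcal E(f)$.*

*Proof.* For all real $t$,

$$t^2\le(2+t_+)(e^{-t}-1+t).$$

For $t\le0$ this follows from Taylor's formula. For $t\ge0$ it is equivalent to $(2+t)e^{-t}+t-2\ge0$. The left side of this inequality vanishes at zero and has derivative $1-(1+t)e^{-t}\ge0$.

Let $\eta_y$ and $f_y$ be the probabilities assigned to $y$. When $\eta_y>0$, take $t=\log(\eta_y/f_y)\le M+1$. This gives $\eta_yt^2\le(M+3)D(\eta_y,f_y)$. Sum over $y$, integrate, and use $M+3\le4M$. ∎

**Lemma 2.** *Let $\psi(s,y,v)$ be 1-Lipschitz in $s$. Put $T(f)=\mathcal E(f)+\mathcal E(g)$ and*

$$\xi_f=u\,[\psi(s_f,Y,V)-\psi(s_g,Y,V)].$$

*Suppose $P\xi_f^2\le8MU\,T(f)$ for all $f\in\mathcal F$. For each $\theta\in(0,1]$ there is $C_\theta$, depending only on $\theta$, such that with probability at least $1-\delta$,*

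$$|(P_n-P)\xi_f|\le\theta T(f)+C_\theta r\quad\text{for all }f\in\mathcal F.$$

*Proof.* Note that $|\xi_f|\le2MU$. Fix $t>0$ such that $\mathcal G_t=\{\xi_f:T(f)\le t\}$ is nonempty, and write $\mathfrak R_t=\mathfrak R(\mathcal G_t)$.

*Step 1: cover $\mathcal A$.* Condition on the sample, and put $M'=M+\beta\sqrt N$. Clipping does not increase pseudo-dimension. Apply Haussler's bound to $\{[a]_{M'}:a\in\mathcal A\}$, under the measure with masses proportional to $u_i$. It gives an $L^1$ cover $a_1,\dots,a_J$ of radius $M/N$, with

$$1+\log J\le\Lambda:=C(k+1)\log(N+\beta).$$

Let $\bar b=\sup_{b\in\mathcal B}|b|$. Wherever $\bar b\le\beta\sqrt N$, we have $[a+b]_M=[[a]_{M'}+b]_M$. Each $f=\sigma([a+b]_M)$ can therefore be assigned an index $j$ with

$$P_n\big[u\,|s_f-[a_j+b]_M|\big]\le\zeta:=\frac MNP_nu+2M\,P_n\big[u\mathbf 1\{\bar b>\beta\sqrt N\}\big].$$

By (10) and Markov's inequality, $\mathbb E\zeta\le3M/N$.

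*Step 2: bound $\mathfrak R_t$.* Let $S_j$ be the supremum of $n^{-1}\sum_i\epsilon_i\xi_f(z_i)$ over the $f$ assigned to $j$ with $T(f)\le t$. Discard indices with no such $f$. The term involving $g$ has mean zero over the signs, so contraction gives

$$\mathbb E_\epsilon S_j\le\zeta+\mathbb E_\epsilon\sup_{b\in\mathcal B}\frac1n\sum_i\epsilon_iu_ib(x_i).$$

Each $S_j$ is convex in the signs, with Lipschitz constant $\hat\nu/\sqrt n$, where $\hat\nu^2=\sup_{\mathcal G_t}P_n\xi^2$. Convex concentration and a union bound yield

$$\mathbb E_\epsilon\max_jS_j\le\max_j\mathbb E_\epsilon S_j+C\hat\nu\sqrt{\Lambda/n}.$$

Squaring is $4MU$-Lipschitz on $[-2MU,2MU]$. Symmetrization and contraction thus give $\mathbb E\hat\nu^2\le8MU(t+\mathfrak R_t)$. Averaging over the sample,

$$\mathfrak R_t\le\mathfrak R_u(\mathcal B)+\frac{3M}N+C\sqrt{\frac{M\Lambda(t+\mathfrak R_t)}N}.$$

Solving this inequality gives $\mathfrak R_t\le C(r+\sqrt{rt})$.

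*Step 3: peel.* For each integer $m\ge1$, apply Talagrand's inequality to $\mathcal G_{2^mr}$ with $x=L+m$. The failure probabilities sum to less than $\delta$. Since $M(L+m)/N\le(1+m)r$, we obtain

$$\sup_{\xi\in\mathcal G_{2^mr}}|(P_n-P)\xi|\le C(1+m)2^{m/2}r\le\theta2^{m-1}r+C_\theta r.$$

For a given $f$, take the least $m\ge1$ with $T(f)\le2^mr$. Then $2^{m-1}r\le T(f)+r$, which proves the lemma. ∎

**Proof of Proposition 2.** Both quantities are at most $M+1$, so we may assume $L\le N$. We intersect $O(1/q)$ events below. Dividing $\delta$ among them changes only the constants.

*The risk.* By Lemma 1 and (10), Lemma 2 applies to $\psi(s,y,v)=\ell(\sigma(s),y)$. It gives, for all $f$,

$$\big|\mathcal E(f)-\mathcal E(g)-\hat R(f)+\hat R(g)\big|\le T(f)/4+Cr.\tag{11}$$

*The group means.* Define $\tilde{\mathbb E}_vF=P_n[u\mathbf 1\{V=v\}F]/q_v$, which is unbiased for $\mathbb E_vF$. By (3), $\mathbb E^\circ(f-g)^2\le T(f)$. Hence Lemma 2 applies to $\psi(s,y,v')=\mathbf 1\{v'=v\}\sigma(s)$. With $\theta=q/8$, it gives

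$$|(\tilde{\mathbb E}_v-\mathbb E_v)(f-g)|\le T(f)/8+Cr\quad\text{for all }f,v.\tag{12}$$

Let $\phi_g$ be the representation of $g$. For each of the three fixed functions $F=1$, $F=g$ and $F=\Phi\circ\phi_g$,

$$\|(\tilde{\mathbb E}_v-\mathbb E_v)F\|\le C\sqrt{L/N}.\tag{13}$$

To see this, apply Talagrand's inequality to $u\mathbf 1\{V=v\}\langle\omega,F\rangle/q_v$, with $\|\omega\|\le1$. These functions have absolute value and second moment at most $U/q$. By Cauchy–Schwarz, their Rademacher complexity is at most $(qN)^{-1/2}$.

Since $\tilde{\mathbb E}_v=(\tilde{\mathbb E}_v1)\hat{\mathbb E}_v$, every $F$ with values of norm at most one satisfies

$$\|(\tilde{\mathbb E}_v-\hat{\mathbb E}_v)F\|\le|\tilde{\mathbb E}_v1-1|\le C\sqrt{L/N}.\tag{14}$$

Assumption 1 implies $\hat{\mathbb E}_vf-\hat{\mathbb E}_{v'}f\le H\,\widehat{\mathrm{MMD}}(f)+2N^{-1/2}$. Combining this with (12)–(14) gives, for all $f$,

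$$G(f)\le H\,\widehat{\mathrm{MMD}}(f)+T(f)/4+C\big(r+\sqrt{L/N}\big).\tag{15}$$

Equations (13) and (14) also give

$$\widehat{\mathrm{MMD}}(g)\le\mathrm{MMD}(g)+C\sqrt{L/N}.\tag{16}$$

*Combining the bounds.* Add (11) and (15) at $f=\hat f$:

$$\tfrac12\mathcal E(\hat f)+G(\hat f)\le\hat R(\hat f)-\hat R(g)+H\,\widehat{\mathrm{MMD}}(\hat f)+\tfrac32\mathcal E(g)+C\big(r+\sqrt{L/N}\big).$$

Use $Hx\le\alpha x^2+H^2/(4\alpha)$, then the definition of $\hat f$, then (16). The first three terms on the right sum to at most

$$\alpha\,\widehat{\mathrm{MMD}}^2(g)+\frac{H^2}{4\alpha}\le2\alpha\,\mathrm{MMD}^2(g)+\frac{C\alpha L}N+\frac{H^2}{4\alpha}.$$

Also $\sqrt{L/N}\le H^2/\alpha+\alpha L/N$. Proposition 1 now gives the bound on $W(\hat f)$.

The generalization gap equals

$$W(\hat f)-\mathcal E(g)+[R_{P^\circ}(g)-\hat R(g)]+[\hat R(g)-\hat R(\hat f)].$$

By (11), the last bracket is at most $\frac54\mathcal E(g)+Cr$. Lemma 1 and the inequality $p\log^2p\le1$ on $[0,1]$ give $\mathbb E^\circ\ell_g^2\le4+8M\mathcal E(g)$. Talagrand's inequality for the single function $u\ell_g$ therefore bounds the first bracket by

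$$C\Big(\sqrt{(1+M\mathcal E(g))L/N}+ML/N\Big)\le C\big(\sqrt{L/N}+\mathcal E(g)+r\big).\qquad∎$$

**Proof of Proposition 3.** Take $M=\log N$ and $g=\sigma([w_*^\top x]_M)$. Its representation is a function of $\eta$, so $\mathrm{MMD}(g)=0$ by (2). Where $w_*^\top x>M$, its pointwise excess risk is at most $-\log\sigma(M)\le1/N$. The other tail is symmetric, so $\mathcal E(g)\le1/N$.

Let $\Pi_k$ project onto the $k$ leading eigenvectors. Assumption 2 holds with $\beta=AB_k$ and

$$\mathcal A=\{x\mapsto w^\top\Pi_kx\},\qquad\mathcal B=\{x\mapsto w^\top(I-\Pi_k)x:\|w\|\le A\}.$$

By Cauchy–Schwarz and (10), $\mathfrak R_u(\mathcal B)\le AB_k/\sqrt N$.

Choose a minimizing $k$, which does not depend on the sample. If $\beta>N$, the claims follow from the trivial bound $M+1$. Otherwise $\log(N+\beta)\le2\log N$. Apply Proposition 2, and absorb $\log^2N/N$ into $CN^{-1/2}$. This proves the first claim.

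For $\alpha=\sqrt N$ and $H=\sqrt2$, Proposition 2 gives the bound in (7) plus $CL/\sqrt N$, for every $\delta$. Integrating this tail bound proves (7). ∎

## D PROOFS FOR SECTION 4.3

Write $\tilde Y=2Y-1$ and $\tilde V=2V-1$, and let $e_j$ be the standard basis vectors. In each construction, $w_*^\top X$ is an injective function of $X^*$. Thus $X^*$ is recoverable from $X$, as the causal model requires.

### D.1 Proof of Proposition 4

**A hypercube of distributions.** Fix an integer $1\le d\le N$ and a scale $b>0$. Put $\varepsilon^2=d/(24N)$. Let $X^*=S\in\{-1,1\}$, with

$$P(S=s\mid Y=0)=\tfrac12,\qquad P(S=s\mid Y=1)=\tfrac12(1+\varepsilon s).$$

The logit of $\eta$ is $\log(1+\varepsilon S)=a_0+a_1S$, where $|a_0|,|a_1|\le2\varepsilon$. For $\theta\in\{-1,1\}^d$ and an independent uniform $J\in\{1,\dots,d\}$, set

$$X=\frac b{\sqrt2}\begin{cases}e_{d+1}+S\theta_Je_J,&V=0,\\ e_{d+1}+Se_{d+2},&V=1.\end{cases}$$

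Then $\|X\|=b$. The model is linear with $w_*=(\sqrt2/b)(a_1\theta,a_0,a_1)$, and

$$\|w_*\|^2\le\frac{24d\varepsilon^2}{b^2}=\frac{d^2}{b^2N}.\tag{17}$$

The point $x^{(j)}=b(e_{d+1}+e_j)/\sqrt2$ has $P^\circ$-probability at least $1/(8d)$. At this point, $\eta-1/2$ has sign $\theta_j$ and magnitude at least $\varepsilon/5$. Given $\tilde f$, let $\hat\theta_j$ be the sign of $\tilde f(x^{(j)})-1/2$, breaking ties arbitrarily. By (3),

$$W(\tilde f)\ge\frac{\varepsilon^2}{100d}\,\#\{j:\hat\theta_j\ne\theta_j\}.$$

Only the group $(Y,V)=(1,0)$ has an input law that depends on $\theta$. Flipping one coordinate of $\theta$ therefore gives sample laws with Kullback–Leibler divergence

$$\frac{n\rho}2\cdot\frac\varepsilon d\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{N\varepsilon^2}d=\frac1{24}.$$

Their total variation distance is at most $1/2$. Under a uniform prior on $\theta$, each sign is thus estimated incorrectly with probability at least $1/4$. For some $\theta$,

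$$\mathbb EW(\tilde f)\ge\varepsilon^2/400=cd/N.\tag{18}$$

For part (a), take $b=B$ and $d=\lfloor\min\{N,AB\sqrt N\}\rfloor$. Then (17) gives $\|w_*\|\le A$, and (18) gives the claim.

For $k\ge3$, take instead $d=\min\{k-2,\lfloor N\rfloor\}$, with $b$ large enough that $\|w_*\|\le A$. Then $B_k=0$, and (18) gives the lower bound $c\min\{1,k/N\}$.

**Two distributions in the plane.** Now put $\varepsilon=1/(2\sqrt N)$. For $\theta\in\{0,\varepsilon\}$ and an independent standard normal $Z$, let

$$X^*=(1-\theta)\tilde Y+Z,\qquad X=b\,(X^*+\theta\tilde V,\ \tilde V).$$

The logit of $\eta_\theta$ is $2(1-\theta)(X_1-\theta X_2)/b$. Hence $\|w_*\|\le A$ for large $b$, and $B_2=0$.

When $Y=V$, we have $X_1/b=\tilde V+Z$. When $Y\ne V$, we have $X_1/b=-(1-2\theta)\tilde V+Z$. The two sample laws therefore have divergence $2n\rho\varepsilon^2=1/4$, and total variation distance at most $1/2$.

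Let $W_\theta$ be the worst-case excess risk under parameter $\theta$, and let $\Gamma_\theta(f)=\mathbb E_1^\theta f-\mathbb E_0^\theta f$. The function $m(t)=\mathbb E\sigma(2(t+Z))$ has derivative bounded below by a positive constant on $[-1,1]$. Consequently,

$$(\Gamma_\varepsilon-\Gamma_0)(\eta_0)=\tfrac12[m(-1+2\varepsilon)-m(-1)]+\tfrac12[m(1)-m(1-2\varepsilon)]\ge c_1\varepsilon.$$

For each $v$, compare the unconfounded law of $X$ given $V=v$ at $\theta=\varepsilon$ with that at $\theta=0$. By convexity, their $\chi^2$ divergence is at most $(e^{4\varepsilon^2}-1)/2\le C\varepsilon^2$. Cauchy–Schwarz and (3) give

$$|(\Gamma_\varepsilon-\Gamma_0)(f-\eta_0)|\le C\varepsilon\sqrt{W_0(f)}.$$

Proposition 1 gives $W_\theta\ge|\Gamma_\theta|$. Thus every $f$ satisfies

$$W_0(f)+W_\varepsilon(f)\ge c_1\varepsilon-C\varepsilon\sqrt{W_0(f)}.$$

Either the right side is at least $c_1\varepsilon/2$, or $W_0(f)\ge c_1^2/(4C^2)$. In both cases $W_0(f)+W_\varepsilon(f)\ge c\varepsilon$.

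Integrate this inequality against the minimum of the two sample laws, which has mass at least $1/2$. For one value of $\theta$, we obtain $\mathbb EW_\theta(\tilde f)\ge c/\sqrt N$.

This bound also covers the term $AB/\sqrt N$ when $AB<1$, and the term $k/N$ when $k=2$. Taking the largest of the applicable lower bounds proves part (b). ∎

### D.2 Proof of Proposition 5

**The distribution.** Let $d$ and $n/d$ be sufficiently large, and put $\varepsilon=d^{-1/2}$. Let $X^*=S$ take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$, and let $P(Y=1\mid S)=\sigma(S)$. Then $Y$ is uniform. Draw $V\in\{0,1\}$ and $J\in\{1,\dots,d\}$ uniformly, independently of each other and of $(S,Y)$. Set

$$X=\begin{cases}e_J,&S=0,\\ (S+\varepsilon\tilde V)e_{d+1}+\varepsilon\tilde Ve_{d+2},&S\ne0.\end{cases}$$

For $w_*=e_{d+1}-e_{d+2}$, we have $w_*^\top X=S$. The stated assumptions hold, and $u\equiv1$.

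**Two events.** The first event is that the empirical frequencies of the eight values of $(S,V,Y)$ with $S\ne0$ have total absolute error at most $\varepsilon/4$. The expected total error is at most $2/\sqrt n$. The event therefore fails with probability at most $8\sqrt{d/n}\le1/20$.

For the second event, put $m=n/(2d)$ and

$$n_j=\#\{i:x_i=e_j\},\qquad T_j=\sum_{i:x_i=e_j}(y_i-\tfrac12).$$

Call $j\le d$ *good* if $n_j\le2m$ and $|T_j|\ge\sqrt m/200$. By Chebyshev's inequality, $n_j\notin[m/2,2m]$ has probability at most $4/m$. Given $n_j\ge m/2$, every atom of the centered binomial variable $T_j$ has mass at most $\sqrt{2/m}$. For large $m$,

$$P(j\text{ is not good})\le\frac4m+\Big(\frac{\sqrt m}{100}+1\Big)\sqrt{\frac2m}\le\frac1{40}.$$

The second event is that at least $d/2$ indices are good. By Markov's inequality, it fails with probability at most $1/20$. We work on the intersection of the two events.

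**Robustness forces a small penalty.** Let $w$ be an $L_2$ solution with multiplier $\lambda$. Suppose $W(f_w)\le c_0\varepsilon$, where $c_0\le1/24$ is a sufficiently small absolute constant. Put $a=w_{d+1}$ and $b=\varepsilon(w_{d+1}+w_{d+2})$. On $S\ne0$, the logit is $aS+b\tilde V$.

Applying (3) on the event $S=1$ gives

$$(\sigma(a\pm b)-\sigma(1))^2\le4c_0\varepsilon.$$

For small $c_0$, both $a+b$ and $a-b$ therefore lie in $[3/4,5/4]$. On this interval $\sigma'\ge1/6$. Using $\sigma(-z)=1-\sigma(z)$, we find

$$G(f_w)=\tfrac12|\sigma(a+b)-\sigma(a-b)|\ge|b|/6.$$

Proposition 1 now gives $|w_{d+1}+w_{d+2}|\le6c_0\le1/4$. Since $a\ge3/4$, it follows that $w_{d+2}\le-1/2$.

The function $\mathbf 1\{S\ne0\}\tilde V(f_w-Y)$ is bounded by one and depends only on $(S,V,Y)$. Its expectation has absolute value $G(f_w)/2$. The stationarity equation in coordinate $d+2$, together with the first event, gives

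$$\lambda|w_{d+2}|=\varepsilon\,\big|P_n[\mathbf 1\{S\ne0\}\tilde V(f_w-Y)]\big|\le\varepsilon\Big(\frac{G(f_w)}2+\frac\varepsilon4\Big)\le\frac{\varepsilon^2}2.$$

Hence $\lambda\le1/d$, that is, $n\lambda\le2m$.

**A small penalty fits the noise.** For $j\le d$, the stationarity equation reads

$$T_j=n\lambda w_j+n_j(\sigma(w_j)-\tfrac12).$$

For good $j$, the right side has magnitude at most $\frac52m|w_j|$. Thus $|w_j|\ge1/(500\sqrt m)$ for at least $d/2$ indices. Each $e_j$ has probability $1/(2d)$ and $\eta(e_j)=1/2$, so (3) gives $W(f_w)\ge c/m$. Also $\|w\|^2\ge cd/m$.

**Conclusion.** There is an absolute constant $c_2>0$ such that, with probability at least $0.9$, every $L_2$ solution satisfies at least one of

$$\text{(i)}\quad W(f_w)>\frac{c_0}{\sqrt d},\qquad\qquad\text{(ii)}\quad W(f_w)\ge\frac{c_2d}n\ \text{ and }\ \|w\|\ge\frac{c_2d}{\sqrt n}.$$

For part (a), choose $d=\lceil3\sqrt n/c_2\rceil$. A minimizer over $\|w\|\le2$ is an $L_2$ solution by the Karush–Kuhn–Tucker conditions, and it cannot satisfy (ii). Therefore (i) gives $W(f_w)\ge cn^{-1/4}$.

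For part (b), choose $d=\lceil n^{2/3}\rceil$. Both alternatives give $W(f_w)\ge cn^{-1/3}$. ∎
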